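# The Exact Minimax Efficiency of Leave-One-Agent-Out Cross-Validation for the Gaussian Lasso

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the distributed Lasso, each agent carries a share of the $\ell_1$ penalty. This paper asks what should happen to that share when the agent is left out during cross-validation. Suppose that the training runs retain a fraction $\alpha$ of the penalty, and let $w$ be the fraction of the data held outside the smallest agent. The analysis assumes i.i.d. Gaussian regressors and noise, fixed data shares, sparsity $p^a$ among $p$ predictors, and polynomially more samples than nonzero coefficients. The penalty grid is fine and of subpolynomial size, with ties resolved toward the smaller penalty. The asymptotic minimax efficiency of the refitted Lasso is shown to equal $(\alpha^2/w)[1-\min\{a,(1-w/\alpha)_+^2\}]$ for $\alpha\le\sqrt w$, and zero for $\alpha>\sqrt w$. With $J$ equal agents, leaving the share behind thus gives efficiency zero, while taking it away gives $1-1/J$. Leaving about half of it gives $1-O(J^{-2})$. The remaining gap is positive and is caused by weak signals. No monotone recalibration of the selected penalty can reduce it without giving up the minimax rate at some smaller sparsity.**

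***Index Terms*—Cross-validation, distributed linear regression, Lasso, minimax estimation, weak signals.**

## I. Introduction

Suppose that $J$ agents hold training sets $\{\mathbf y_j,\mathbf X_j\}$, with $N$ samples in total, from a linear model with a sparse coefficient vector $\boldsymbol\beta\in\mathbb R^p$. They wish to form the Lasso estimate [12]

$$\hat{\boldsymbol\beta}(\lambda):=\arg\min_{\mathbf v}\ \sum_{j=1}^J\Big[\frac12\|\mathbf y_j-\mathbf X_j\mathbf v\|^2+\frac\lambda J\|\mathbf v\|_1\Big].\tag{1}$$

Mateos, Bazerque, and Giannakis [7] compute (1) by assigning one summand to each agent. They select $\lambda$ by distributed cross-validation (CV), and in the *leave-one-agent-out* version each agent's data serve as one fold.

There are two ways of leaving an agent out in [7]. It can set its data aside and continue to run the recursions, so that the total penalty is still $\lambda$. It can also withdraw. If the others remain connected and keep their weights $\lambda/J$, the total then drops to $(1-1/J)\lambda$. For agents of equal size, withdrawal reproduces the usual $J$-fold CV, in which the loss is divided by the sample size. Intermediate choices are equally easy to implement. How much of its share should the absent agent leave behind?

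An exact benchmark is available for Gaussian designs. With $s$ nonzero coefficients and noise variance $\sigma^2$, the minimax squared error is asymptotically $2\sigma^2s\log(p/s)/N$, and SLOPE attains it without knowing $s$ [11]. Su and Candès mention the cross-validated Lasso as a possible competitor [11, Sec. 2.2], but do not analyze it.

Earlier results on the cross-validated Lasso include risk consistency [5] and error bounds within a logarithmic factor of the optimal rate [2]. These cover more general designs than the present paper, but do not identify constants. The regime in which $p$ is proportional to $N$ is treated in [8]. Closest in motivation is the recent work [10], which asks whether the selected penalty should be adjusted before refitting. It establishes a sharp boundary for penalty inflation, along with an adjustment that does not increase the limiting prediction risk. The criterion here is instead the worst case over sparse signals. Rescaling an $\ell_1$ penalty by the square root of the sample size is a familiar heuristic [9], and the deterioration of the Lasso below a critical penalty was established in [1].

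This paper determines the exact minimax efficiency for every retained fraction of the penalty, in the Gaussian model with polynomial sparsity of Section II. The main step locates the selected penalty for *every* sparse signal. For weak signals the CV curve is flat to leading order, so an oracle inequality cannot locate its minimizer. Yet these signals turn out to be least favorable for the best rule. They also show that, with fixed data shares, no monotone recalibration makes the cross-validated Lasso adaptively minimax with the exact constant. The proofs borrow the rare-and-weak calibration of [3], [4]. They also compare the Lasso with soft thresholding through a leave-one-column-out argument, as in [6].

Section II states the problem, and Section III characterizes the selected penalty. Section IV derives the efficiency. Section V shows that the square-root rule is optimal among monotone recalibrations, and Section VI closes with a discussion. Proofs are given in the Appendix.

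## II. Problem Statement

Agent $j$ holds $\pi_jN$ samples, where $J\ge2$ and the shares $\pi_j>0$ are fixed and sum to one. Label the agents so that $\pi_1$ is smallest, and define

$$w_j:=1-\pi_j,\qquad w:=w_1=\max_jw_j.$$

For a fixed $\alpha>0$, the training runs and the CV criterion are

$$\hat{\boldsymbol\beta}_{-j}(\lambda):=\arg\min_{\mathbf v}\ \frac12\sum_{j'\ne j}\|\mathbf y_{j'}-\mathbf X_{j'}\mathbf v\|^2+\alpha\lambda\|\mathbf v\|_1,\tag{2}$$

$$\mathrm{CV}(\lambda):=\sum_{j=1}^J\|\mathbf y_j-\mathbf X_j\hat{\boldsymbol\beta}_{-j}(\lambda)\|^2.\tag{3}$$

Let $\hat\lambda$ be the *smallest* minimizer of (3) over a grid $\Lambda\subset(0,\infty)$. The final estimate is $\hat{\boldsymbol\beta}_\alpha:=\hat{\boldsymbol\beta}(\hat\lambda)$. All distributed iterations are taken to have converged, so the communication graph plays no further role.

Limits are taken as $p\to\infty$, under the following assumptions.

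**(A1)** $\mathbf y_j=\mathbf X_j\boldsymbol\beta+\sigma\boldsymbol\varepsilon_j$, where $\sigma>0$ is fixed and all entries of the $\mathbf X_j$ and $\boldsymbol\varepsilon_j$ are independent $\mathcal N(0,1)$.

**(A2)** $\boldsymbol\beta$ lies in the set $\mathcal B_s$ of vectors with at most $s=\lfloor p^a\rfloor$ nonzero entries, and $N\ge p^b$, for fixed $0<a<b<1$.

**(A3)** $\Lambda$ is deterministic and $|\Lambda|=p^{o(1)}$. Every open interval in $(0,\infty)$ meets $\Lambda/(\sigma\sqrt{N\log p})$ for all large $p$.

A geometric grid from $\sqrt N/p$ to $p\sqrt N$ with ratio $1+1/\log p$ satisfies (A3), and uses neither $s$ nor $\sigma$. Under (A1), a Lasso solution based on $M$ samples is almost surely unique and has at most $M$ nonzero entries [13].

The *minimax efficiency* of an estimator $\tilde{\boldsymbol\beta}$ at exponent $a$ is the supremum of all $e\ge0$ for which

$$\sup_{\boldsymbol\beta\in\mathcal B_s}\Pr\Big\{e\,\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|^2>\frac{2\sigma^2s\log(p/s)}N\Big\}\to0.\tag{4}$$

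It is denoted by $\mathrm{Eff}_a(\tilde{\boldsymbol\beta})$. No estimator has efficiency above one [11, Th. 1.3], and efficiency zero means that the minimax rate itself is missed.

*Notation:* Write

$$u:=\sqrt{2\log p},\qquad\omega:=\sqrt{2\log(p/s)}=(\sqrt{1-a}+o(1))\,u.$$

The support of $\boldsymbol\beta$ is $A$, and $\mathcal S(x,t):=\mathrm{sign}(x)(|x|-t)_+$ acts entrywise on vectors. For a standard normal $Z$ with density $\phi$, let $r(t):=E(|Z|-t)_+^2$. This function decreases, satisfies $r(t)\le e^{-t^2/2}$, and obeys $r(t)\sim4\phi(t)/t^3$ as $t\to\infty$.

The abbreviation w.h.p. means with probability tending to one. All asymptotic statements are uniform over $\boldsymbol\beta\in\mathcal B_s$. Positive constants $c,C$ may change between lines, and depend on neither $p$ nor $\boldsymbol\beta$.

## III. The Penalty Selected by Cross-Validation

### A. A Coordinatewise Description of the Lasso

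Take a deterministic set of $M$ samples, with $M/N$ fixed. Denote their regression matrix by $\mathbf X$ and their noise by $\boldsymbol\varepsilon$, and put

$$\boldsymbol\theta:=\sqrt M\boldsymbol\beta/\sigma,\qquad\mathbf z:=\mathbf X^T\boldsymbol\varepsilon/\|\boldsymbol\varepsilon\|\sim\mathcal N(\mathbf 0,\mathbf I_p).$$

The Lasso on these samples with penalty $\sigma\sqrt M\,t$ is said to have *threshold* $t$. Let $\mathbf h(t)$ be its estimation error multiplied by $\sqrt M/\sigma$.

**Lemma 1:** *Assume (A1) and (A2). Fix $d\in(a,b)$, set $\underline t:=\sqrt{1-d}\,u+1$, and let $T$ be a deterministic set of $p^{o(1)}$ positive numbers. The following hold w.h.p., uniformly over $t\in T$.*

*i) If $t\ge\underline t$, then for every $i$ there is a $\tau_i$ with $|\tau_i-t|\le p^{-c}t$ such that*
$$\theta_i+h_i(t)=\mathcal S(\theta_i+z_i,\tau_i).\tag{5}$$

*ii) If $t\ge\underline t$, then*
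$$\|\mathbf h(t)\|^2=(1+o(1))\Big[\sum_i\min\{\theta_i^2,t^2\}+p\,r(t)\Big]+o(su^2).\tag{6}$$

*iii) If $t<\underline t$, then $\|\mathbf h(t)\|^2\ge p^{d-o(1)}$.*

### B. Balancing True and False Discoveries

Measure penalties and coefficients in the units of the largest training set:

$$t:=\frac{\alpha\lambda}{\sigma\sqrt{wN}},\qquad\boldsymbol\mu:=\frac{\sqrt{wN}}\sigma\boldsymbol\beta.\tag{7}$$

Let $\hat t$ correspond to $\hat\lambda$. For $t=O(u)$, the expected numbers of false and true discoveries made by soft thresholding are, up to factors $p^{o(1)}$,

$$F(t):=p\,e^{-t^2/2},\qquad G(t):=\sum_{i\in A}e^{-(t-|\mu_i|)_+^2/2}.$$

The ratio $G/F$ is strictly increasing unless $\boldsymbol\beta=\mathbf 0$. Define the *balance point*

$$t^\circ:=\max\{t\in[0,u]:G(t)\le F(t)\}.\tag{8}$$

Since $G\le s=F(\omega)$, one always has $\omega\le t^\circ\le u$.

**Proposition 1:** *Under (A1)–(A3), $\hat t=t^\circ+o_P(u)$.*

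For example, let $s$ entries of $\boldsymbol\mu$ equal $\rho\omega$. If $\rho\ge1$, then $t^\circ=\omega$, which is the minimax threshold. If $\rho<1$, then

$$t^\circ=\min\Big\{\frac{1+\rho^2}{2\rho}\,\omega,\ u\Big\}>\omega.\tag{9}$$

The first expression in the minimum is the threshold familiar from variable selection under Hamming loss [4]. When $\rho<1$, (6) gives the same leading term $s\rho^2\omega^2$ for every $t\ge\omega$. The choice (9) is decided by polynomially smaller terms, which the proof resolves through (5).

## IV. Efficiency of the Refitted Lasso

### A. The Error for a Given Signal

On the full data, the standardized coefficients are $\boldsymbol\mu/\sqrt w$ and the threshold is $\kappa\hat t$, where $\kappa:=\sqrt w/\alpha$.

**Proposition 2:** *Assume (A1)–(A3).*

*i) If $\alpha\le\sqrt w$, then*
$$\frac N{\sigma^2}\|\hat{\boldsymbol\beta}_\alpha-\boldsymbol\beta\|^2=\sum_i\min\Big\{\frac{\mu_i^2}w,\ (\kappa t^\circ)^2\Big\}+o_P(s\omega^2).\tag{10}$$

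*ii) If $\alpha>\sqrt w$ and $s$ entries satisfy $|\mu_i|\ge u$, then for every $\epsilon>0$, w.h.p.*
$$\frac N{\sigma^2}\|\hat{\boldsymbol\beta}_\alpha-\boldsymbol\beta\|^2\ge p^{-\epsilon}\min\big\{s\,(p/s)^{1-w/\alpha^2},\ p^b\big\}.\tag{11}$$

### B. The Worst Case

Maximizing (10) over $\mathcal B_s$ gives the main result.

**Proposition 3:** *Under (A1)–(A3),*

$$\mathrm{Eff}_a(\hat{\boldsymbol\beta}_\alpha)=\begin{cases}\dfrac{\alpha^2}w\Big[1-\min\Big\{a,\Big(1-\dfrac w\alpha\Big)_+^2\Big\}\Big],&\alpha\le\sqrt w,\\[2mm]0,&\alpha>\sqrt w.\end{cases}\tag{12}$$

Suppose that $a\ge(1-\sqrt w)^2$. This holds for all shares once $a\ge0.086$, because $w\ge1/2$. Then (12) has three pieces. It equals $\alpha^2/w$ up to $\alpha=w$, continues along the tangent line $2\alpha-w$ up to $\alpha=\sqrt w$, and then drops to zero.

Strong signals are least favorable on the first piece. On the second piece, the least favorable coefficients lie below the minimax threshold in every training set. CV therefore raises the threshold as in (9), at no leading-order cost to the training fits. On the full data the same coefficients exceed the minimax threshold, but the raised penalty still suppresses them.

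**Corollary 1:** *Assume (A1)–(A3) with equal shares. The efficiency is zero if the absent agent leaves its share behind ($\alpha=1$), and $1-1/J$ if it takes the share away ($\alpha=1-1/J$). The unique best choice is $\alpha=\sqrt{1-1/J}$, with efficiency*
$$1-\min\big\{a,\ (1-\sqrt{1-1/J})^2\big\}.$$

Since $\sqrt{1-1/J}=1-1/(2J)+O(J^{-2})$, the agent should leave about half of its share. For $a\ge0.086$, the deficit then falls from $1/J$ to about $1/(4J^2)$. The table evaluates the limits in this range.

| $J$ | $\alpha=1$ | $\alpha=1-1/J$ | $\alpha=\sqrt{1-1/J}$ |
|---|---|---|---|
| 2 | 0 | 0.500 | 0.914 |
| 5 | 0 | 0.800 | 0.989 |
| 10 | 0 | 0.900 | 0.997 |

*Remark 1 (Number of Training Runs):* The shares enter (12) only through the smallest one, and the proof does not require folds to coincide with agents. Two folds with shares $1/J$ and $1-1/J$ therefore have the same limiting efficiency as $J$ equal folds. They require two distributed training paths instead of $J$.

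## V. Optimality of the Square-Root Rule

The best rule in Proposition 3 is summarized as Algorithm 1.

**Algorithm 1: Square-Root Leave-One-Agent-Out CV**

1. Set $\alpha=\sqrt{1-\min_j\pi_j}$.
2. For each $j$ and $\lambda\in\Lambda$, run the D-Lasso of [7] with local weights $\alpha\lambda/J$, with agent $j$ participating without its data.
3. Obtain (3) by consensus averaging, and select its smallest minimizer $\hat\lambda$.
4. Run the D-Lasso on all data with local weights $\hat\lambda/J$.

One might try to remove the remaining deficit by a nonlinear correction, refitting with a penalty $g_p(\hat\lambda)$. The next result rules this out for monotone corrections.

**Proposition 4:** *Assume (A1)–(A3), and fix any $\alpha>0$. Let $g_p:\Lambda\to(0,\infty)$ be deterministic and nondecreasing, possibly depending on $N$, $\sigma$, and the shares. Put $\tilde{\boldsymbol\beta}:=\hat{\boldsymbol\beta}(g_p(\hat\lambda))$. If $\mathrm{Eff}_{a'}(\tilde{\boldsymbol\beta})>0$ for every $a'\in(0,a)$, then*
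$$\mathrm{Eff}_a(\tilde{\boldsymbol\beta})\le1-\min\{a,(1-\sqrt w)^2\}<1.\tag{13}$$

By Proposition 3, Algorithm 1 attains (13) simultaneously for all $a\in(0,b)$. The obstruction is that many weak coefficients produce, to first order, the same $\hat\lambda$ as a smaller number of strong ones. Lowering the final penalty to help the first signal causes a polynomial loss for the second.

## VI. Discussion

Under (A1)–(A3), the handling of one agent's share of the penalty determines both the rate and the constant of the cross-validated Lasso. Ordinary $J$-fold CV has efficiency exactly $1-1/J$. The square-root rule recovers most of the deficit, and no monotone recalibration that keeps the minimax rate at smaller sparsities recovers more.

These conclusions are asymptotic and concern the worst case. For equal shares and $\alpha=1$, the factor $(p/s)^{1/J}$ in (11) is modest at moderate dimensions, where logarithmic factors can outweigh it. The results therefore do not conflict with the experiments in [7]. Correlated designs, a growing number of agents, and the one-standard-error rule are not covered.

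## Appendix

Throughout, $\sigma=1$ by rescaling. Gaussian concentration, Bernstein's inequality, and Chernoff's bounds are used in their standard forms [14].

### A. Proof of Lemma 1

Put $m:=\lceil p^d\rceil$, $t_0:=\underline t-1$, $\mathbf H:=\mathbf X^T\mathbf X/M$, and $\nu:=\|\boldsymbol\varepsilon\|/\sqrt M$. Let $B:=A\cup\{i:|z_i|>t_0\}$. Since $E|B|=o(m)$, w.h.p.

$$|B|\le m,\qquad\|\mathbf z\|_\infty\le u,\qquad|\nu-1|\le u/\sqrt M.$$

Also w.h.p., every principal submatrix of $\mathbf H-\mathbf I$ of order $2m$ has norm at most $\delta:=C\sqrt{m\log p/M}\le p^{-c}$. This follows from the singular value bound [14, Th. 4.6.1] and a union bound. Splitting vectors into blocks of $m$ entries in decreasing order of magnitude then gives, for all $\mathbf v,\mathbf v'$,

$$|\mathbf v^T(\mathbf H-\mathbf I)\mathbf v'|\le\delta\|\mathbf v\|_*\|\mathbf v'\|_*,\qquad\|\mathbf v\|_*:=\|\mathbf v\|+\|\mathbf v\|_1/\sqrt m.\tag{14}$$

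The optimality condition for $\mathbf h=\mathbf h(t)$ is

$$\nu\mathbf z-\mathbf H\mathbf h=t\mathbf q,\qquad\mathbf q\in\partial\|\cdot\|_1(\boldsymbol\theta+\mathbf h).\tag{15}$$

Equivalently,

$$\boldsymbol\theta+\mathbf h=\mathcal S(\boldsymbol\theta+\mathbf z+\boldsymbol\xi,t),\qquad\boldsymbol\xi:=(\nu-1)\mathbf z-(\mathbf H-\mathbf I)\mathbf h.\tag{16}$$

**[S1] Size and sparsity.** Let $t\ge\underline t$ and $\ell:=t-t_0\ge1$, so that $t\le2u\ell$. For $i\notin B$, one has $q_ih_i=|h_i|$ and $|\nu z_i|\le t_0+1/2$. For $i\in B$, one has $|\nu z_i-tq_i|\le4u\ell$. Multiplying (15) by $\mathbf h^T$ yields

$$\mathbf h^T\mathbf H\mathbf h+\frac\ell2\|\mathbf h_{B^c}\|_1\le4u\ell\sqrt m\,\|\mathbf h\|.$$

Thus $\|\mathbf h\|_*\le10u\|\mathbf h\|$. By (14), $\mathbf h^T\mathbf H\mathbf h\ge\|\mathbf h\|^2/2$ for large $p$, and hence

$$\|\mathbf h\|\le8u\ell\sqrt m.\tag{17}$$

Suppose that $h_i\ne0$ on a set $U\subset B^c$ of size $m$. By (16), $|\xi_i|>\ell$ on $U$. On the other hand, (14) and (17) give

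$$\|\boldsymbol\xi_U\|\le u^2\sqrt{m/M}+2\delta\|\mathbf h\|_*=o(\ell\sqrt m).$$

This is a contradiction, so $\mathbf h$ is $2m$-sparse.

**[S2] Removing one column.** Let $\mathbf h^{i}$ be the scaled error of the Lasso with its $i$th coefficient fixed at the true value. It has $h^i_i=0$, satisfies (15) in all other coordinates, and is independent of the $i$th column of $\mathbf X$. The argument of [S1] applies to it on the same event. Hence it is $2m$-sparse and obeys (17).

Given the noise and the other columns, $(\mathbf H\mathbf h^i)_i$ is centered Gaussian with standard deviation $\|\mathbf X\mathbf h^i\|/M$. A union bound over $i$ and $t\in T$ shows that, w.h.p.,

$$|(\mathbf H\mathbf h^i)_i|\le2u\|\mathbf X\mathbf h^i\|/M\le Cu^2t\sqrt{m/M}.\tag{18}$$

Let $\mathbf e_i$ be the $i$th canonical vector and $\mathbf f:=\mathbf h-\mathbf h^i-h_i\mathbf e_i$. This vector is $4m$-sparse, with $f_i=0$. Subtracting the two optimality conditions and using monotonicity of the subdifferential gives $\mathbf f^T\mathbf H(\mathbf f+h_i\mathbf e_i)\le0$. By (14),

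$$\tfrac12\|\mathbf f\|^2\le\mathbf f^T\mathbf H\mathbf f\le6\delta|h_i|\,\|\mathbf f\|,$$

so $\|\mathbf f\|\le12\delta|h_i|$. Now

$$((\mathbf H-\mathbf I)\mathbf h)_i=(\mathbf H\mathbf h^i)_i+\mathbf e_i^T(\mathbf H-\mathbf I)(\mathbf f+h_i\mathbf e_i),$$

and the last term has magnitude at most $C\delta|h_i|$. By (16), $|h_i|\le u+t+|\xi_i|$. Combining these bounds with (18) gives $\|\boldsymbol\xi\|_\infty\le p^{-c}t$.

If $|\xi|\le t$, then $\mathcal S(x+\xi,t)=\mathcal S(x,\tau)$ for some $\tau$ with $|\tau-t|\le|\xi|$. This proves i).

**[S3] The squared error.** By (5), $|h_i|$ differs from $\min\{|\theta_i|,\tau_i\}$ by at most $|z_i|$. Since $\|\mathbf z_A\|^2\le2s$ w.h.p.,

$$\|\mathbf h_A\|=(1+o(1))\Big(\sum_i\min\{\theta_i^2,t^2\}\Big)^{1/2}+O(\sqrt s).$$

If $t>2u$, then $\mathbf h_{A^c}=\mathbf 0$ and $p\,r(t)=o(1)$. Otherwise, $\|\mathbf h_{A^c}\|$ lies between the two values $\|\mathcal S(\mathbf z_{A^c},t^\pm)\|$, where $t^\pm:=(1\pm p^{-c})t$. These are 1-Lipschitz functions of $\mathbf z$. By Gaussian concentration, w.h.p. they are within $O(u)$ of $(|A^c|\,r(t^\pm))^{1/2}$ for all $t\in T$. Finally, $r(t^\pm)=(1+o(1))r(t)$ uniformly on $[\underline t,2u]$. Squaring and adding proves ii).

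**[S4] Small thresholds.** W.h.p., the set $B':=\{i:|z_i|>\underline t+2\}\subset B$ has $p^{d-o(1)}$ elements. If $t<\underline t$, then (15) gives $|(\mathbf H\mathbf h)_i|\ge1$ on $B'$. The vector $\mathbf h$ has at most $M+s\le2M$ nonzero entries, so $\delta\|\mathbf h\|_*\le Cu\|\mathbf h\|$. Therefore

$$|B'|^{1/2}\le\|(\mathbf H\mathbf h)_{B'}\|\le\|\mathbf h\|+2\delta\|\mathbf h\|_*\le Cu\|\mathbf h\|,$$

which proves iii). □

### B. Proof of Proposition 1

Index the grid by $t$ as in (7). The run without agent $j$ has threshold $t_j:=t\sqrt{w/w_j}\ge t$. Its standardized coefficients $\boldsymbol\theta_j:=\sqrt{w_j/w}\,\boldsymbol\mu$ are no larger in magnitude than those of $\boldsymbol\mu$.

Apply Lemma 1 to all $J$ runs. Denote their Gaussian vectors by $\mathbf z_j$, and their scaled errors at grid points $t,t'$ by $\mathbf h_j,\mathbf h_j'$. Put $\mathbf D_j:=\mathbf h_j-\mathbf h_j'$.

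**[S1] Validation errors.** Write $\mathrm{CV}=\sum_j(\pi_j/w_j)V_j$, where $V_j$ is the $j$th summand of (3) multiplied by $w_j/\pi_j$. Let $\boldsymbol\Delta,\boldsymbol\Delta'$ be the unscaled errors of run $j$ at $t,t'$. Given its training data, the difference of the two validation errors is a sum of $\pi_jN$ independent copies of

$$\mathbf x^T(\boldsymbol\Delta-\boldsymbol\Delta')\,\big[\mathbf x^T(\boldsymbol\Delta+\boldsymbol\Delta')-2\varepsilon\big].$$

This product of Gaussian variables has mean $\|\boldsymbol\Delta\|^2-\|\boldsymbol\Delta'\|^2$. Its subexponential norm is at most $C\|\boldsymbol\Delta-\boldsymbol\Delta'\|(1+\|\boldsymbol\Delta+\boldsymbol\Delta'\|)$.

Apply Bernstein's inequality with failure probability $2e^{-\zeta^2}$, where $\zeta^2:=2\log|\Lambda|+\log\log p=o(u^2)$. W.h.p., for every $j$ and every pair with $\|\mathbf h_j'\|^2\le N$,

$$\big|V_j(t)-V_j(t')-\|\mathbf h_j\|^2+\|\mathbf h_j'\|^2\big|\le C\zeta\|\mathbf D_j\|+o(1)\|\mathbf D_j\|^2.\tag{19}$$

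Every reference point $t'$ used below lies in $[\underline t,2u]$. For such a point, Lemma 1 gives $\|\mathbf h'_j\|^2\le Cp^d\le N$ and $\|\mathbf h'_j\|_\infty\le Cu$.

Call $(j,i)$ *exceptional* if $h'_{ji}D_{ji}<0$. The identity $h^2-h'^2=D^2+2h'D$ shows that a nonexceptional entry contributes at least $D_{ji}^2$ to $\|\mathbf h_j\|^2-\|\mathbf h'_j\|^2$. An exceptional entry contributes at least $D_{ji}^2/2-2h_{ji}'^2$. Hence (19) implies

$$\mathrm{CV}(t)-\mathrm{CV}(t')\ge c\|\mathbf D_1\|^2-Cu^2-C\sum_{(j,i)\text{ exceptional}}h_{ji}'^2.\tag{20}$$

Each term of the last sum is at most $Cu^2$.

**[S2] Counts.** Uniformly in $\theta$ and $0\le t\le2u$, for any fixed real $v$,

$$\Pr\{|\theta+Z|>t+v\}=p^{o(1)}e^{-(t-|\theta|)_+^2/2}.$$

Only $p^{o(1)}$ counts $Y$ are used below, each a sum of independent indicators. By Chernoff's bounds, w.h.p. all of them satisfy $Y\le2EY+C\log p$. Those with $EY\ge p^c$ also satisfy $Y\ge EY/2$.

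For $\boldsymbol\beta\ne\mathbf 0$,

$$\frac{G(t)}{F(t)}=\frac1p\sum_{i\in A}\exp\int_0^t\min\{x,|\mu_i|\}\,dx.\tag{21}$$

The integrals are convex in $t$, so $\log(G/F)$ is convex. At zero it is at most $-(1-a)\log p$. At $t^\circ$ it is at most zero, with equality if $t^\circ<u$. Consequently, for fixed $\epsilon>0$,

$$G(t)\le p^{-(1-a)\epsilon}F(t)\quad\text{if }0\le t\le t^\circ-\epsilon u,\tag{22}$$

$$G(t)\ge p^{(1-a)\epsilon}F(t)\quad\text{if }t^\circ<u\text{ and }t\ge t^\circ+\epsilon u.\tag{23}$$

Both statements are trivial for $\boldsymbol\beta=\mathbf 0$.

**[S3] Excluding small thresholds.** Fix $\epsilon\in(0,1/4)$. The reference grid points chosen below exist by (A3).

If $t<\underline t$, take $t'\in[u,2u]$. Lemma 1 gives $\|\mathbf h'_j\|^2\le Csu^2$ for every $j$, and $\|\mathbf D_1\|^2\ge p^{d-o(1)}$. Since $d>a$, the right side of (20) is positive.

If $\underline t\le t\le t^\circ-3\epsilon u$, take $t'\in[t^\circ-2\epsilon u,t^\circ-\epsilon u]$. An exceptional entry with $i\notin A$ has $h'_{ji}\ne0$, so $|z_{ji}|>t'-1$. One with $i\in A$ has $D_{ji}\ne0$, so $|\theta_{ji}+z_{ji}|>t-1$. The number of exceptional entries is therefore at most

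$$p^{o(1)}[1+F(t')+G(t)]\le p^{-c}F(t).$$

The inequality uses (22), $t'-t\ge\epsilon u$, and $t\le(1-3\epsilon)u$.

By (5), each $i\notin A$ with $|z_{1i}|>t+2$ has $|D_{1i}|\ge1$. Thus $\|\mathbf D_1\|^2\ge p^{-o(1)}F(t)$, and (20) is again positive.

**[S4] Excluding large thresholds.** Suppose that $t\ge t'+\epsilon u$. The thresholds in (5) then satisfy $\tau_{ji}\ge\tau'_{ji}+1$.

If $|\theta_{ji}+z_{ji}|\le\tau'_{ji}$, then $D_{ji}=0$. If $\theta_{ji}+z_{ji}>\tau'_{ji}$, then $h'_{ji}=z_{ji}-\tau'_{ji}$ and $D_{ji}<0$. The negative case is symmetric. In all cases,

$$h'_{ji}D_{ji}\ge(\tau'_{ji}-|z_{ji}|)\,|D_{ji}|.\tag{24}$$

First let $t^\circ\le(1-2\epsilon)u$ and $t\ge t^\circ+3\epsilon u$. Take $t'\in[t^\circ+\epsilon u,t^\circ+2\epsilon u]$, so that $F(t')\ge1$. By (24), exceptional entries have $|z_{ji}|>t'-1$, and there are at most $p^{o(1)}F(t')$ of them. Each $i$ with $|\mu_i+z_{1i}|>t'+2$ has $|D_{1i}|\ge1$. By (23),

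$$\|\mathbf D_1\|^2\ge p^{-o(1)}G(t')\ge p^cF(t'),$$

so (20) is positive.

Next, for any $t^\circ$, let $t\ge(1+3\epsilon)u$ and take $t'\in[(1+\epsilon)u,(1+2\epsilon)u]$. Since $\|\mathbf z_j\|_\infty\le u$, (24) gives

$$\|\mathbf h_j\|^2-\|\mathbf h_j'\|^2\ge\|\mathbf D_j\|^2+\epsilon u\|\mathbf D_j\|_1.$$

As $\zeta=o(u)$, (19) yields $V_j(t)\ge V_j(t')$ for every $j$. Ties go to the smaller penalty, so $t$ is not selected.

Together, these cases give $|\hat t-t^\circ|\le5\epsilon u$ w.h.p. □

### C. Proof of Proposition 2

For i), one has $\kappa\ge1$, so $\kappa\hat t\ge\underline t$ w.h.p. Apply (6) to the full sample, with $T=\Lambda/\sqrt N$. By Proposition 1, replacing $\hat t$ with $t^\circ$ changes the sum over coefficients by $o_P(su^2)$. Since $r$ decreases, it remains to show that

$$p\,r(\hat t)=o_P(su^2).\tag{25}$$

Let $t'$ be the smallest grid point with $t'\ge\omega$. Then $t'=\omega+o(u)$ and $p\,r(t')\le s$. This settles the case $\hat t\ge t'$.

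If $\hat t<t'$, then Proposition 1 and $t^\circ\ge\omega$ give $t'-\hat t=o_P(u)$. In each training run, the sums over coefficients in (6) at $\hat t$ and $t'$ are thus $O(su^2)$, and they differ by $o_P(su^2)$. The right side of (19) is at most $o(1)(\|\mathbf h_j\|^2+\|\mathbf h'_j\|^2)+o(s)$. Therefore

$$0\ge\mathrm{CV}(\hat t)-\mathrm{CV}(t')\ge(1-o(1))\sum_j\frac{\pi_j}{w_j}\,p\,r(\hat t_j)-o_P(su^2).$$

The term $j=1$ gives (25).

For ii), $G=s$ on $[0,u]$, so $t^\circ=\omega$. The final threshold is $\kappa\omega+o_P(u)$, with $\kappa<1$. If it is at least $\underline t$, then (6) gives a scaled squared error of at least $p^{1-\kappa^2(1-a)-o_P(1)}$, since this exponent exceeds $a$. Otherwise Lemma 1 iii) gives $p^{d-o(1)}$. Taking $d$ close enough to $b$ proves (11). □

### D. Proof of Proposition 3

For $\alpha>\sqrt w$, the claim follows from (11). For $\alpha\le\sqrt w$, put $k:=\alpha/w$. The sum in (10) equals $\kappa^2L(\boldsymbol\mu)$, where

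$$L(\boldsymbol\mu):=\sum_i\min\{k^2\mu_i^2,(t^\circ)^2\}.$$

Define

$$x_0:=\big[1-(1-1/k)_+^2\big]^{-1/2},\qquad\rho_0:=x_0/k,\qquad t_*:=\min\{x_0\omega,u\}.\tag{26}$$

These constants satisfy $x_0^2-(x_0-\rho_0)_+^2=1$.

Let $s$ entries of $\boldsymbol\mu$ equal $\rho_0\omega$. Then $G(x_0\omega)=F(x_0\omega)$, so $t^\circ=t_*$. Since $k\rho_0\omega\ge t_*$, this signal has $L=st_*^2$.

Conversely, take any $\boldsymbol\beta\in\mathcal B_s$ and fix $\epsilon>0$. If $t^\circ\le(x_0+\epsilon)\omega$, then $t^\circ\le t_*+\epsilon\omega$, and $L\le s(t_*+\epsilon\omega)^2$.

Otherwise $u\ge t^\circ>(x_0+\epsilon)\omega$, so $t_*=x_0\omega$. Let $n$ be the number of entries with $|\mu_i|\ge\rho_0\omega$. By (21),

$$1\ge\frac{G(t^\circ)}{F(t^\circ)}\ge\frac ns\exp\big(\epsilon\min\{x_0,\rho_0\}\,\omega^2\big).$$

Thus $n=o(s)$, and these entries contribute at most $nu^2=o(s\omega^2)$ to $L$. Every other nonzero entry contributes at most $k^2\rho_0^2\omega^2=t_*^2$.

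It follows that $\sup L=(1+o(1))st_*^2$. Since (10) is uniform over $\mathcal B_s$,

$$\mathrm{Eff}_a(\hat{\boldsymbol\beta}_\alpha)=\lim\frac{\omega^2}{\kappa^2t_*^2}=\frac{\alpha^2}w\max\{x_0^{-2},1-a\},$$

which is (12). □

### E. Proof of Proposition 4

Let $\gamma(t):=g_p(\lambda)/\sqrt N$ be the final threshold associated with the grid point $t$. It is nondecreasing and takes $p^{o(1)}$ deterministic values, so Lemma 1 applies to them.

Use (26) with $k=1/\sqrt w>1$. Then

$$\bar x:=\lim\frac{t_*}\omega=\big[1-\min\{a,(1-\sqrt w)^2\}\big]^{-1/2}>1.$$

Fix $\epsilon>0$ with $(1-3\epsilon)\bar x>1$, and let $t_\epsilon$ be the largest grid point not exceeding $(1-\epsilon)t_*$. Define $a'$ by

$$\sqrt{1-a'}=(1-2\epsilon)\,\bar x\sqrt{1-a}.$$

Because $\bar x\sqrt{1-a}\le1$ and $(1-2\epsilon)\bar x>1$, one has $0<a'<a$.

Consider first a signal with $s':=\lfloor p^{a'}\rfloor$ nonzero entries, all with $|\mu_i|\ge u$. Its balance point is

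$$\omega':=\sqrt{2\log(p/s')}=(1-2\epsilon)t_*+o(u).$$

By Proposition 1 at exponent $a'$, $\hat t\le t_\epsilon$ w.h.p. Suppose that $\gamma(t_\epsilon)\le(1-3\epsilon)t_*$ along a subsequence. Monotonicity then gives $\gamma(\hat t)\le(1-\epsilon/2)\omega'$ w.h.p. along it. By Lemma 1 ii) and iii), the scaled squared error is at least $p^{a'+c}$. This contradicts $\mathrm{Eff}_{a'}(\tilde{\boldsymbol\beta})>0$. Hence $\gamma(t_\epsilon)>(1-3\epsilon)t_*$ for all large $p$.

Consider next the signal with $s$ entries $\mu_i=\rho_0\omega$. Its balance point is $t_*$, so w.h.p. $\hat t\ge t_\epsilon$ and

$$\gamma(\hat t)>(1-3\epsilon)t_*>\underline t.$$

Its nonzero standardized coefficients on the full sample equal $\rho_0\omega/\sqrt w=x_0\omega\ge t_*$. By (6), w.h.p.

$$N\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|^2\ge(1-o(1))(1-3\epsilon)^2\,st_*^2.$$

Thus $\mathrm{Eff}_a(\tilde{\boldsymbol\beta})\le[(1-3\epsilon)\bar x]^{-2}$. Letting $\epsilon\downarrow0$ gives (13). □
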